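# Closed-Form Conditionals Are Causal for Almost All Noise in Analytic Models with Hidden Variables, Feedback, and Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin (2020) responds to nonidentifiability by asking where a learning method converges, instead of assuming the troublesome models away. This paper extends that treatment to the assumption that there is no confounding, feedback, or selection bias. Say that the conditional distribution of $Y$ given $X$ has *closed form* if its distribution function is built in finitely many steps from smooth functions of $X$, smooth functions of one variable, and addition. Smooth additive-noise, post-nonlinear, location-scale, and monotone neural mechanisms are examples.

Fix any uniquely solvable system of real-analytic structural equations, invertible in independent noises, with finitely many hidden variables, feedback loops, and noisy selection rules. Under an integrability condition, we prove that for almost all smooth positive noise densities, a closed-form conditional distribution equals the interventional distribution in the sampled population. "Almost all" holds both topologically and in the sense of prevalence, and it cannot be improved to "all". For each bound on the size of the formula, a single test accepts every closed form within the bound and detects bias outside a nowhere dense set.

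## 1 Introduction

Suppose that we observe two quantities and find that they obey a law such as

$$Y = f(X) + s(X)\,N, \qquad N \perp\!\!\!\perp X .$$

May we use this law to predict what happens when we set $X$? Perhaps $Y$ causes $X$, or each causes the other, or something unmeasured causes both, or the pattern comes from the way units enter the sample. Even perfect knowledge of the distribution will not settle the matter. As we shall see, every smooth law of this kind with positive densities is also produced by a confounded system that responds differently to intervention.

The usual practice is to assume most of these possibilities away, choose a class of mechanisms, and show that the class rarely fits in both directions. This has been done for linear models (Shimizu et al. 2006), additive noise (Hoyer et al. 2008), post-nonlinear models (Zhang and Hyvärinen 2009), and location-scale models (Immer et al. 2023). Each class has needed its own calculation, and Xi et al. (2025) remark that a general analysis may need new techniques.

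The other sources of bias have also been studied within particular classes. Confounding is treated for linear models by Entner et al. (2012), and for additive models by Janzing et al. (2009), Maeda and Shimizu (2021), and Schultheiss and Bühlmann (2024). Mooij et al. (2011) treat feedback, and Zhang et al. (2016) treat selection on the outcome. Ni (2026) surveys the field.

Lin and Zhang (2020) and Lin (2020) suggest keeping the indistinguishable rivals and looking for a method that fails only on a negligible set. Lin shows that, for two variables, causal direction cannot be learned on a dense open set when mechanisms are unrestricted, but can be when they are linear. His theorems involve no hidden variables, cycles, or selection. How far can linearity be relaxed? And can those three assumptions be dropped as well?

This paper shows that linearity can be relaxed to *having a finite formula at all*, and that the three assumptions can be dropped together. The true equations must be analytic, invertible in their noises, and uniquely solvable, and the noise must be generic and satisfy an integrability condition. The formula may have any size, and its ingredients may be chosen with full knowledge of the distribution. No faithfulness condition is imposed on the equations.

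The reason is that bias makes the conditional distribution function an integral that no finite formula can express. The nearest mathematical precedent is Stepanova's (2019) theorem that finite superpositions of univariate analytic functions and addition, in the sense of Beloshapka (2007), are not closed under integration. Lemma 1 below is a statement of that kind, for smooth and implicit formulas and for generic members of prescribed families of integrands. Studying superpositions through their Taylor coefficients goes back to Hilbert's thirteenth problem.

## 2 Preliminaries

Throughout, "smooth" means $C^\infty$.

**Models.** A **model** has real variables $V_1,\dots,V_d$ and smooth structural equations $V_i=F_i(V_{-i},N_i)$, which we write in the inverted form $N_i=\bar\nu_i(V)$. Cycles are allowed. We require **unique solvability**: for every set $W$ of indices and every fixed $v_{-W}$, the map $v_W\mapsto\bar\nu_W(v)$ is a diffeomorphism of $\mathbb R^W$. This is a smooth version of the simplicity condition of Bongers et al. (2021). It is automatic for acyclic systems in which each $F_i$ is a diffeomorphism in its noise.

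A model also has a finite, possibly empty, set $S$ of **selection rules**. Each $i\in S$ has a smooth function $\bar\nu_i$ and a noise $N_i$ of its own. A unit is sampled just when $N_i>\bar\nu_i(V)$ for all $i\in S$.

The observed variables, indexed by $O$, are $X=(X_1,\dots,X_k)$ and a scalar $Y$. The others, indexed by $H$, are **hidden**. Put $I=O\cup H\cup S$. Write $z=(x,y)$ for the observed values and $h$ for the values of the hidden variables' noises.

Solving the hidden equations expresses $v$ in terms of $(z,h)$. This turns each $\bar\nu_i$ into a **reduced equation** $\nu_i(z,h)$, with $\nu_i=h_i$ for $i\in H$. For every $W\subseteq O$, the map $z_W\mapsto\nu_W(z,h)$ is again a diffeomorphism.

We require the reduced equations to be **real-analytic**, possibly after a smooth change of observed coordinates of the form $(x,y)\mapsto(a(x),b(x,y))$. This holds whenever the $\bar\nu_i$ are analytic. From now on, "model" includes all these requirements.

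**States.** A **state** is a model together with positive smooth densities $q_i$ for its noises, which are mutually independent. Put $\rho_i=q_i$ for $i\notin S$, and $\rho_i(t)=\int_t^\infty q_i$ for $i\in S$. The sampled density of $(X,Y)$ is proportional to

$$f(z)=\int J(z,h)\prod_{i\in I}\rho_i\big(\nu_i(z,h)\big)\,dh,\qquad J=|\det\partial_z\nu_O|. \tag{1}$$

A state is **regular** if, for every $j\ge1$ and every compact $K$,

$$\int\sup_{z\in K}\Big[\Big(1+\sum_{i\in I}\sum_{1\le|\alpha|\le j}|\partial_z^\alpha\nu_i|\Big)^{j}\prod_{i\in I}\sum_{l=0}^{j}|\rho_i^{(l)}(\nu_i)|\Big]dh<\infty .$$

This lets us differentiate (1) under the integral sign. It is automatic without hidden variables. It also holds if the derivatives of the $\nu_i$ grow polynomially and the $q_i$ are Schwartz functions.

**Exogeneity.** The **response function** $R_i$ of an observed variable gives the value it would take, for a given unit, under each setting of the other observed variables. It is a random function, determined by the unit's noises. Call a model **exogenous** if:

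1. no response function $R_{X_j}$ depends on $y$;
2. for every choice of noise densities, $R_Y$ is independent of $(R_{X_1},\dots,R_{X_k})$ in the sampled population.

In an exogenous model, $X$ is determined by its own response functions, so it is independent of $R_Y$. Since $Y=R_Y(X)$, we get

$$P(Y\le y\mid X=x)=P\big(Y\le y\mid do(X=x)\big) \tag{2}$$

for almost every $x$. Both sides refer to the units that are sampled in the absence of intervention.

**Formulas.** A **formula of size $m$** on an open set $\Omega\subseteq\mathbb R^{k+1}$ is a function $U=L_0(z,w)$, where $L_0$ is affine and $w_1,\dots,w_m$ are smooth functions on $\Omega$, called units. Each unit satisfies an equation of one of two kinds:

$$w_a=\varphi_a\big(L_a(z,w)\big)\qquad\text{or}\qquad w_a=\lambda_a(x).$$

Here $L_a$ is affine, $\varphi_a$ is any smooth function on an open interval, and $\lambda_a$ is any smooth function of $x$. We require the Jacobian of this system with respect to $w$ to be invertible along the solution. That is automatic if each unit uses only earlier ones. Unused units are allowed.

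A product costs two units, since $4st=(s+t)^2-(s-t)^2$. Solving $y=F(x,n)$ for $n$, where $\partial_nF\neq0$, costs one unit, with equation $w_0=w_0+y-F(x,w_0)$.

Let $C(x,y)=P(Y\le y\mid X=x)$. Say that $C$ has **closed form somewhere** if it agrees almost everywhere with a formula on some nonempty open set. Say that $C$ has **size $m$** if it so agrees with a formula of size $m$ near each point of a dense set.

For example, let $Y=F(X,N)$, where $N$ is independent of $X$ and has a smooth density. If $F$ is a formula of size $m$ and a diffeomorphism in $N$, then $C$ has size $m+2$. This covers the smooth, noise-invertible members of all four classes named in the introduction. It also covers noise-invertible neural networks of any width and depth, with arbitrary smooth activations and with weights that are arbitrary smooth functions of $X$.

## 3 Modes of Convergence

Let $\mathcal B$ be the Fréchet space of bounded smooth functions on $\mathbb R$ with every derivative bounded. Let $\mathcal B_+$ be the open cone of functions with positive infimum. A **reweighting** of a state by $g\in\mathcal B_+^I$ keeps the equations and replaces each $q_i$ by $q_ig_i/\int q_ig_i$. Reweighting preserves regularity.

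A **polynomial** on $\mathcal B^I$ is a finite sum of continuous multilinear forms evaluated on the diagonal. A **hypersurface** is the zero set of a nonzero polynomial. Choose a vector at which the top-degree part of the polynomial is nonzero. Every line in that direction meets the hypersurface in finitely many points. So a hypersurface is closed, nowhere dense, and shy in the sense of Hunt et al. (1992).

A property holds for **almost all reweightings** if the exceptions lie in countably many hypersurfaces. The exceptions are then both meager and shy, and their complement is dense. So we need not choose between the topological and measure-theoretic conceptions that Lin compares.

A **learning method** maps finite IID samples to hypotheses. Its **domain of convergence** consists of the states in which its probability of giving the true hypothesis tends to one. That domain is **maximal** if no method has a strictly larger one.

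## 4 Application I: Doing without Assuming Exogeneity

Closed form does not identify the causal effect, even if rival explanations must themselves have closed-form equations.

**Theorem 1** (Impossibility Result)**.** *Let $Y=F(X,N)$, where $X$ and $N$ are independent scalars with positive smooth densities, and $F$ is a formula that is a diffeomorphism in $N$. Then the same joint distribution arises in a regular state with one hidden variable, whose equations are formulas, and in which the two sides of (2) are different distributions for every $x$.*

So a learner must give up one of the two explanations. The main result says that the biased explanations can all be given up at negligible cost.

**Theorem 2** (Main Result)**.** *Take any regular state of any model, with hidden variables, cycles, and selection rules allowed. For almost all of its reweightings, the following holds: if the conditional distribution function of $Y$ given $X$ has closed form somewhere, then the model is exogenous and (2) holds.*

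There is one exceptional set for all formulas of all sizes. The equations are arbitrary within the class of section 2, so they may contain cancelling paths and need not be formulas themselves.

The theorem extends from one conditional distribution to a whole network.

**Corollary.** *Take a state of a model whose $\bar\nu_i$ are analytic, with observed variables $V_1,\dots,V_p$. Suppose that it is regular when any initial segment $V_1,\dots,V_j$, $j\ge2$, is taken as the observed set. For almost all reweightings, the following holds. If, for each $j\ge2$, the conditional distribution function of $V_j$ given $V_1,\dots,V_{j-1}$ has closed form somewhere, then:*

1. *each $R_j$ depends only on $v_1,\dots,v_{j-1}$;*
2. *$R_1,\dots,R_p$ are mutually independent in the sampled population;*
3. *the truncated factorization in this order gives the effect, in that population, of every intervention that sets observed variables.*

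Two features of the definition of closed form are essential. First, the functions $\varphi_a$ cannot be merely continuous, since Kolmogorov's (1957) theorem would then give every continuous $C$ a closed form on a cube. Second, the formula must describe the *distribution function*. In an additive noise model, Bayes' rule writes the conditional *density* of cause given effect in closed form.

## 5 Application II: Learning Whether a Dependence Is Causal

Let the state space $\mathcal S_m$ contain all regular states of non-exogenous models, together with those regular states of exogenous models in which $C$ has size $m$. Thus the size assumption applies only if there is no bias. The two hypotheses are "exogenous" and "not exogenous". By theorem 1, convergence everywhere is impossible already for $k=m=1$.

**Theorem 3.** *Fix $k,m\ge1$. Then we have:*

1. (POSSIBILITY RESULT) *There is a learning method $M_m$, depending only on $k$ and $m$, with these properties:*
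   - *it converges almost surely to "exogenous" in every regular state in which $C$ has size $m$;*
   - *for each regular state of a non-exogenous model, it converges almost surely to "not exogenous" at all reweightings outside one hypersurface.*
2. (NECESSITY RESULT) *Every method with a maximal domain of convergence on $\mathcal S_m$ converges to the truth at almost all reweightings of each non-exogenous state.*

So $M_m$ succeeds in every exogenous state of $\mathcal S_m$, and on a dense, open, prevalent set of reweightings of every other state. It is told nothing about the hidden variables, the cycles, or the selection rules.

If no size bound is known, let $\hat m_n$ be the least $m\le n$ for which $M_m$ answers "exogenous" at sample size $n$, or $n+1$ if there is none. By clause 1, $\hat m_n$ is almost surely bounded when $C$ has some finite size. At almost all reweightings of a non-exogenous regular state, it almost surely tends to infinity.

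## 6 Conclusion

For analytic systems with generic regular noise, the exact fit of a closed-form mechanism certifies a causal reading. The absence of confounding, feedback, and selection bias is then a conclusion and no longer a premise.

The results have limits. The converse of theorem 2 is not claimed: an unbiased effect that passes through hidden noisy mediators need not have closed form. Under selection, the conclusion concerns the sampled population. The method $M_m$ estimates derivatives of very high order and comes with no useful rate. Finally, its domain of convergence is shown to contain a dense open set, but is not shown to be open or maximal.

## Broader Impact

This is a theoretical study. It concerns exact fit in the large-sample limit, and does not show that an approximate fit to finite data warrants a causal claim.

## Proofs

We use four standard facts about semialgebraic sets (see van den Dries 1998):

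- A set defined by polynomial inequalities and quantifiers over finitely many reals is semialgebraic.
- A semialgebraic relation with nonempty fibers has a semialgebraic choice function.
- A semialgebraic map on an open set is $C^1$ on a dense open subset.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

In the first two lemmas $x$ is a scalar, so all units can be taken to be of the first kind. The **$s$-jet** of a function at a point is its Taylor polynomial of degree $s$ there, translated to the origin. Write $\mathfrak m^s$ for the germs whose Taylor series start in degree at least $s$. For a germ $\kappa(x,u)$, put

$$W_r(\kappa)=\det\big(\partial_x^l\partial_u^s\kappa(0)\big)_{0\le l,s\le r}.$$

**Lemma 1** (Integrals Escape Formulas)**.** *Given $m\ge1$, put*

$$r=2^m-1,\qquad r'=(m+1)(r+m+4),\qquad \ell=5r+r'+1 .$$

*There is a semialgebraic set $\mathcal Z$ of $(\ell-1)$-jets in $(x,y)$, closed under positive scaling, such that:*

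1. *If $U$ is a formula of size $m$ on $\Omega\subseteq\mathbb R^2$, then the jet of $\partial_yU$ lies in $\mathcal Z$ at a dense set of points of $\Omega$.*
2. *Let $u,\psi$ be smooth germs with $u(0)=0$ and $\partial_yu(0)\ne0$. Express $\kappa=\psi/\partial_yu$ in the coordinates $(x,u)$, and suppose $W_r(\kappa)\neq0$. Then the polynomials $p$ of degree less than $\ell$ for which the jet of $p(u)\psi$ lies in $\mathcal Z$ form a set with empty interior.*
3. *$\mathcal Z$ lies in the zero set of a nonzero polynomial.*

*Proof.* Let $\Theta$ be the set of tuples $\omega$ consisting of linear forms $L_0,\dots,L_m$ in $(x,y,w)$ and polynomials $\varphi_1,\dots,\varphi_m$ of degree at most $\ell$, such that $\varphi_a(0)=0$ and the Jacobian condition holds at the origin. It is open in a Euclidean space. Each $\omega$ determines a germ of a formula with $w(0)=0$. Its $\ell$-jet $U(\omega)$ is a smooth rational function of $\omega$.

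Let $E(\omega)$ be the sum of the image of the differential $dU_\omega$ and the polynomials in $x$ of degree at most $\ell$. Call $\omega$ **good** if there are differential operators $A$ and $D$, with polynomial coefficients of degree at most $\ell$, such that:

- $A=\partial_y^{r'}+\sum_{i<r'}A_i(x,y)\,\partial_y^i$;
- $D$ has order $r$, and its coefficient of $\partial_x^r$ is $1$;
- $ADv\in\mathfrak m^{\ell+1-r-r'}$ for every $v\in E(\omega)$.

Let $\mathcal Z=\{\partial_yU(\omega):\omega\text{ good}\}$. This set is semialgebraic. Multiplying $L_0$ by a positive number does not change $E(\omega)$, so $\mathcal Z$ is closed under positive scaling.

*Clause 1.* We start with an observation. Let $T$ be a smooth vector field and let $c_1,\dots,c_s$ be smooth functions on an open set. On a smaller nonempty open set, some operator $(T-b_s)\cdots(T-b_1)$ with smooth $b_i$ annihilates every $c_i$. Indeed, apply the factors already chosen to the next $c_i$, and call the result $c$. Shrink the set so that $c$ is nowhere zero or identically zero, and take $b_i=Tc/c$ or $b_i=0$ accordingly. The resulting operator also annihilates $c_i\eta$ whenever $T\eta=0$.

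Now take a formula on any nonempty open subset of $\Omega$, and put $u_a=L_a(z,w(z))$. Perturb its affine forms, and perturb each $\varphi_a$ in a direction $\eta_a$. Implicit differentiation shows that the first variation of $U$ is

$$\sum_{a=1}^m c_a\,\eta_a(u_a)+v_0 . \tag{3}$$

Here the $c_a$ are fixed smooth functions. The term $v_0$ is a linear combination of $(m+1)(m+3)$ fixed functions, namely $\zeta$ and $c_a\varphi_a'(u_a)\zeta$ for $\zeta\in\{1,x,y,w_1,\dots,w_m\}$.

Shrink the open set so that each $\partial_yu_a$ is nowhere zero or identically zero. We construct operators $D_a$ of order $2^a-1$, starting from $D_0=1$ and shrinking further as needed. The function $D_{a-1}(c_a\eta(u_a))$ is a sum of $2^{a-1}$ terms $c\,\eta^{(s)}(u_a)$, whose coefficients $c$ do not depend on $\eta$.

- If $\partial_yu_a\ne0$, apply the observation with $T=\partial_x-(\partial_xu_a/\partial_yu_a)\partial_y$. Let $D_a$ be the resulting operator composed with $D_{a-1}$.
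- If $\partial_yu_a\equiv0$, let $D_a=\partial_x^{2^{a-1}}D_{a-1}$.

Then $D=D_m$ has order $r$, has coefficient $1$ on $\partial_x^r$, and annihilates all terms of (3) with $\partial_yu_a\ne0$.

Apply $D$ to the remaining terms of (3) and to an arbitrary function of $x$. This gives at most $(m+1)(r+1)+(m+1)(m+3)=r'$ terms, each a fixed function times a function annihilated by $\partial_y$. The observation with $T=\partial_y$ supplies a monic operator $A$ of order $r'$ that annihilates them all.

Fix any point of the final open set. Center the formula there and truncate each $\varphi_a$ at degree $\ell$, obtaining $\omega\in\Theta$. Every tangent vector at $\omega$ is realized by a perturbation of the kind just considered. Hence every element of $E(\omega)$ is the $\ell$-jet of a function annihilated by $AD$. Truncating the coefficients of $A$ and $D$ at degree $\ell$ shows that $\omega$ is good.

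*Clause 2.* Suppose that the set has nonempty interior. On a smaller open set there is a $C^1$ choice $p\mapsto\omega(p)$ of good tuples with $\partial_yU(\omega(p))\equiv p(u)\psi$ modulo $\mathfrak m^\ell$. Fix $p_0$ in this set, and let $A,D$ witness that $\omega(p_0)$ is good.

For an integer $0\le a<\ell$, put

$$e_a=\int_0^u t^a\,\kappa(x,t)\,dt ,$$

so that $\partial_ye_a=u^a\psi$. Differentiating the choice function in the direction $t^a$ gives an element of the image of $dU_{\omega(p_0)}$ with the same $y$-derivative modulo $\mathfrak m^\ell$. So the $\ell$-jet of $e_a$ lies in $E(\omega(p_0))$, and

$$ADe_a\in\mathfrak m^{\ell+1-r-r'}. \tag{4}$$

Pass to the coordinates $(x,u)$. The operator $A$ differentiates only in $u$ and has a nonvanishing leading coefficient. The coefficient of $\partial_x^r$ in $D$ is still $1$.

Let $r+r'\le a\le 3r+r'$, and put $\beta_a(u)=(De_a)(0,u)$. This function vanishes to order at least $a+1-r>r'$. If its order is finite, $A$ therefore lowers that order by exactly $r'$. By (4), $\beta_a$ vanishes to order at least $\ell+1-r=4r+r'+2$.

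Separating the terms of $D$ that contain no $\partial_u$, we have

$$\beta_a(u)=\sum_{l=0}^r d_l(u)\int_0^u t^a\,\partial_x^l\kappa(0,t)\,dt+\sum_{i<r}\gamma_i(u)\,\frac{d^i}{du^i}u^a ,$$

where $d_r=1$ and the $d_l,\gamma_i$ do not depend on $a$. For $0\le s\le r$, the coefficient of $u^{a+1+s}$ is thus

$$\sum_{i=0}^s\frac{c_{s,i}}{a+1+i}+\pi_s(a),\qquad\text{with}\quad c_{s,s}=\frac1{s!}\sum_{l=0}^r d_l(0)\,\partial_x^l\partial_u^s\kappa(0).$$

Here the $c_{s,i}$ do not depend on $a$, and $\pi_s$ is a polynomial of degree less than $r$.

Since $a+1+s\le4r+r'+1$, this coefficient vanishes at $2r+1$ values of $a$. Clearing denominators gives a polynomial in $a$ of degree at most $2r$, which must be zero. So the residue $c_{s,s}$ is zero for each $s\le r$. Thus $(d_l(0))_l$ is a nonzero null vector of the matrix defining $W_r(\kappa)$, a contradiction.

*Clause 3.* If $\mathcal Z$ had nonempty interior, that interior would contain a jet $\psi$ with $W_r(\psi)\ne0$. Clause 2 with $u=y$ would then fail near $p=1$. □

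**Lemma 2.** *Let $b(x,u)$ and $\nu(x,u)$ be smooth germs such that $b$, $\partial_x\nu$, and $\partial_u\nu$ are nonzero at the origin. Then $W_r(b\,\rho(\nu))\neq0$ for some compactly supported smooth $\rho$.*

*Proof.* Treat the numbers $\rho^{(s)}(\nu(0))$ as indeterminates $t_s$ of weight $s$. At the origin,

$$\partial_x^l\partial_u^s\big(b\,\rho(\nu)\big)=b\,(\partial_x\nu)^l(\partial_u\nu)^s\,t_{l+s}+\text{terms of lower weight}.$$

So the top-weight part of the determinant is a nonzero multiple of the Hankel determinant $\det(t_{l+s})$, which is a nonzero polynomial. □

Now return to $x\in\mathbb R^k$. Call the plane through $z$ spanned by the $x_j$ and $y$ directions **plane $j$**. Let $\mathsf T_jf(z)$ be the $(\ell-1)$-jet at $z$ of the restriction of $f$ to that plane.

For any $g\in\mathcal B^I$, positive or not, let $f_g$ be (1) with $q_ig_i$ in place of $q_i$. By regularity, $f_g$ is smooth, and $\mathsf T_jf_g(z)$ is continuous and multilinear in the $g_i$.

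**Lemma 3** (Bias Leaves a Trace)**.** *Take a regular state of a non-exogenous model, and any $\mathcal Z$ from lemma 1. For every $z^0$ in a dense set, there is a $j$ such that*

$$\mathcal E=\{g\in\mathcal B^I:\mathsf T_jf_g(z^0)\in\mathcal Z\}$$

*has empty interior.*

*Proof.* We first make three preparations.

*Choice of $z^0$.* Let $d$ denote the differential in $z$, and put $u(z)=\nu_Y(z,0)$. By unique solvability, $(x,u)$ are global coordinates. Consider the finitely many quantities

$$\partial_{h_b}\nu_i,\quad \partial_y\nu_i,\quad d\nu_i\wedge du,\quad d\nu_i(z,h)\wedge d\nu_{i'}(z,h),\quad d\nu_i(z,h)\wedge d\nu_{i'}(z,h').$$

Their vanishing is unaffected by the coordinate changes allowed in section 2. So each is identically zero or is nonzero on a dense open set. For fixed $z$, each is analytic in $(h,h')$. Choose $z^0$ so that those which are not identically zero remain so when $z=z^0$. Such points form a dense set.

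Note also that if $\partial_y\nu\neq0$ and $d\nu\wedge d\nu'\ne0$ at a point, then the two differentials are independent on some plane $j$.

*Specialization.* As $g_i$ ranges over $\mathcal B$, the factor $\rho_i$ can be any compactly supported smooth function $\rho$. Take $g_i=\rho/q_i$, or $g_i=-\rho'/q_i$ if $i\in S$. For hidden indices, we may also let $\rho_i$ tend to a finite sum of point masses. The jets of (1) then tend to the jets of the corresponding finite sum. If a polynomial in the jets is nonzero at such a limit, it is a nonzero polynomial in $g$.

*Blocks.* Link two indices in $I$ if their reduced equations depend on a common coordinate of $h$. Call the connected components **blocks**. A reduced equation depends only on the hidden coordinates in its own block.

**Case A.** Some block contains indices $i,i'$, possibly equal, such that $\partial_y\nu_i\not\equiv0$ and $d\nu_i(z,h)\wedge d\nu_{i'}(z,h')\not\equiv0$.

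The block contains a hidden index, since otherwise it would be a singleton with $\nu_i$ free of $h$. So every equation in the block depends on $h$. Moreover, one of the following holds:

- (A1) $d\nu_i(z,h)\wedge d\nu_{i'}(z,h)\not\equiv0$.
- (A2) $d\nu_i(z,h)\wedge d\nu_i(z,h')\not\equiv0$.

For if (A1) fails, then $d\nu_{i'}$ is a multiple of $d\nu_i$ on the dense set where $\partial_y\nu_i\ne0$, and this gives (A2). Choose $j$ so that the relevant wedge product, restricted to plane $j$ at $z^0$, is not identically zero.

Let $\tau$ be the dimension of the jet space. Choose points $h^1,\dots,h^\tau$ that agree outside the block. A **mixed point** takes each hidden coordinate $b$ of the block from some $h^{a(b)}$. By analyticity, we can arrange the following:

- In (A1), $d\nu_i$ and $d\nu_{i'}$ are independent on plane $j$ at each $(z^0,h^a)$. In (A2), the covectors $d\nu_i(z^0,h^a)$ are pairwise independent on plane $j$.
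- For each index $e$ in the block, the value of $\nu_e(z^0,\cdot)$ at a mixed point equals $\nu_e(z^0,h^a)$ only if $a(b)=a$ for every $b$ on which $\nu_e$ depends.

To justify the second item, suppose $a(b)\neq a$ for such a $b$. The variable $h_b^{a(b)}$ then affects only one of the two values, so their difference is a nonzero analytic function of $(h^1,\dots,h^\tau)$.

Now specialize. For hidden $b$ in the block, let $\rho_b$ tend to $\sum_a\delta_{h_b^a}$. For other hidden indices, use the point mass at the common coordinate. For non-hidden indices outside the block, let $\rho_e=1$ near the relevant value. For non-hidden $e$ in the block, support $\rho_e$ in small disjoint neighborhoods of the values $\nu_e(z^0,h^a)$, away from its other values at mixed points. Its germs at these $\tau$ values can be chosen freely.

A mixed point contributes near $z^0$ only if $a(b)$ is constant on the hidden arguments of each equation in the block. Since the block is connected, only $h^1,\dots,h^\tau$ contribute. Taking all unneeded germs to be $1$, we obtain in the two subcases

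$$\sum_{a=1}^\tau J(z,h^a)\,\alpha_a\big(\nu_i(z,h^a)\big)\,\beta_a\big(\nu_{i'}(z,h^a)\big)
\qquad\text{and}\qquad
\sum_{a=1}^\tau J(z,h^a)\,\alpha_a\big(\nu_i(z,h^a)\big),$$

with arbitrary germs $\alpha_a,\beta_a$.

Both expressions realize every jet on plane $j$. In (A1), the two arguments are local coordinates, so the possible jets of each summand span the jet space. Choose the summands successively to be linearly independent, and rescale them. In (A2), we have $\tau\ge\ell$ pairwise independent linear forms, and their $s$th powers span the binary forms of degree $s$ for each $s<\ell$. So a prescribed jet can be matched one degree at a time.

It follows that the polynomial in clause 3 of lemma 1, evaluated at $\mathsf T_jf_g(z^0)$, is a nonzero polynomial in $g$. It vanishes on $\mathcal E$, which therefore has empty interior.

From now on suppose that case A does not apply. Call $i$ **aligned** if $d\nu_i\wedge du\equiv0$, that is, if $\nu_i=G_i(u,h)$ for some $G_i$. Every index in the block of $Y$ is aligned, since $\partial_y\nu_Y\ne0$. No index $X_j$ is aligned, since $J\neq0$.

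**Case B.** Some index $i$ has $\partial_y\nu_i\not\equiv0$ and is not aligned.

This index lies outside the block of $Y$. We have $J=|\partial_uG_Y|\,J'$, where $J'=|\det\partial_z(\nu_X,u)|$ involves no hidden coordinate from the block of $Y$. So (1) factors as

$$f_g=p(u)\,\psi(z).$$

Here $p$ is the integral of $|\partial_uG_Y|\prod\rho_e(G_e)$ over the hidden coordinates in the block of $Y$, with the product taken over that block. The factor $\psi$ is the corresponding integral of $J'\prod\rho_e(\nu_e)$ for the other blocks.

The two factors depend on disjoint sets of the $g_e$. Each is smooth, with jets continuous and multilinear in its own $g_e$. To see this, choose compactly supported $\rho_e$ that make the other factor smooth and positive near $z^0$, and divide.

Choose $h^0$ and $j$ so that, at $(z^0,h^0)$, we have $\partial_y\nu_i\neq0$ and the covectors $d\nu_i,du$ are independent on plane $j$. In the coordinates $(x_j,u)$ on that plane, centered at $z^0$, both partial derivatives of $\nu_i$ are nonzero.

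Specialize the hidden noises to point masses at $h^0$, and take every other $\rho_e$ except $\rho_i$ and $\rho_Y$ to be $1$ near the relevant value. Then

$$\psi=J'\,\rho_i(\nu_i),\qquad p=|\partial_uG_Y|\,\rho_Y(G_Y).$$

By lemma 2, $W_r(\psi/\partial_yu)$ is a nonzero polynomial in $g$. Also, since $\partial_uG_Y\ne0$, there are $\ell$ choices of $g_Y$ that give linearly independent $(\ell-1)$-jets of $p$ in this specialization. The determinant of those jets is a nonzero polynomial in the remaining $g_e$.

If $\mathcal E$ had nonempty interior, that interior would contain a point at which both polynomials are nonzero. Varying only $g_Y$ there keeps $\psi$ fixed and moves the jet of $p$ through an open set. This contradicts clause 2 of lemma 1.

**Case C.** Every index with $\partial_y\nu_i\not\equiv0$ is aligned.

Call a block **active** if it contains such an index $i$. Since case A does not apply, every $i'$ in that block satisfies $d\nu_i\wedge d\nu_{i'}\equiv0$. As $d\nu_i$ is a nonzero multiple of $du$ on a dense set, $i'$ is aligned too.

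So all the indices $X_j$ lie in inactive blocks, whose equations are free of $y$. This is the first condition of exogeneity.

Split $h$ into its active part $h'$ and inactive part $h''$. For any noise densities, the sampled density of $(x,u,h)$ is proportional to

$$\Big[\,|\partial_uG_Y|\prod_{e\text{ active}}\rho_e\big(G_e(u,h')\big)\Big]\cdot\Big[\,|\det\partial_x\nu_X|\prod_{e\text{ inactive}}\rho_e\big(\nu_e(x,h'')\big)\Big].$$

Thus $(u,h')$ and $(x,h'')$ are independent. The first pair determines $N_Y$ and $R_Y$. The second determines every $N_{X_j}$ and $R_{X_j}$. So the model is exogenous, contrary to assumption, and case C cannot occur. □

We now define a criterion that uses only the observed density. Fix $m$ and a bounded open cube $B\subset\mathbb R^{k+1}$, and take $\mathcal Z$ from lemma 1 for size $m+3$.

There are homogeneous polynomials $Q_1,\dots,Q_s$ whose signs determine whether a jet with positive constant term lies in $\mathcal Z$. To obtain them, homogenize the polynomials defining the slice of $\mathcal Z$ with constant term $1$.

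For a positive smooth $f$, the **sign vector** at $z$ lists the signs of all the numbers $Q_l(\mathsf T_jf(z))$. Call $z\in B$ **stable** if its sign vector has the largest number of nonzero entries attained on $B$. The sign vector is constant near a stable point, because nonzero entries persist and no further entry can become nonzero.

Say that $f$ **passes $(m,B)$** if $\mathsf T_jf(z)\in\mathcal Z$ for every $j$ and every stable $z$. This is unaffected by positive scaling of $f$.

**Lemma 4.**

1. *Suppose that $f$ is a positive smooth density whose conditional distribution function agrees almost everywhere with a formula of size $m$ near each point of a dense subset of $B$. Then $f$ passes $(m,B)$.*
2. *For a regular state of a non-exogenous model, $f_g$ fails $(m,B)$ for all $g\in\mathcal B_+^I$ outside one hypersurface.*
3. *There is a test that, for every positive smooth density $f$, almost surely converges to the correct verdict on whether $f$ passes $(m,B)$.*

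*Proof.* For clause 1, work on a box where the conditional distribution function agrees with a formula $C$. Almost everywhere, $\partial_yC/f$ equals the reciprocal of the marginal density of $X$. By continuity, it is a smooth function of $x$ alone, and it is positive on a dense open set. Let $\lambda(x)$ be its reciprocal there. Then $f=\partial_y(\lambda C)$, and $\lambda C$ is a formula of size $m+3$, as is its restriction to any plane $j$.

By lemma 1, for each $j$ the points with $\mathsf T_jf(z)\in\mathcal Z$ are dense in $B$. Membership is locally constant at stable points, so $f$ passes.

For clause 2, let $\Lambda(z)$ be the set of pairs $(j,l)$ for which $g\mapsto Q_l(\mathsf T_jf_g(z))$ is a nonzero polynomial. Each pair in $\Lambda(z)$ remains in it when $z$ moves slightly. So the points of $B$ that maximize $|\Lambda(z)|$ form a nonempty open set. Choose $z^0$ in that set as in lemma 3, and put

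$$\Pi(g)=\prod_{(j,l)\in\Lambda(z^0)}Q_l\big(\mathsf T_jf_g(z^0)\big).$$

This is a nonzero polynomial. Suppose $g\in\mathcal B_+^I$ and $\Pi(g)\ne0$. Then $z^0$ is stable for $f_g$, and the sign vector at $z^0$ is unchanged by small changes in $g$. If $g$ belonged to the set $\mathcal E$ of lemma 3, it would be an interior point of $\mathcal E$. So it does not, and $f_g$ fails.

For clause 3, estimate $f$ from $n$ observations using a smooth compactly supported kernel with bandwidth $1/\log n$. Each derivative of order less than $\ell$ has bias $O(1/\log n)$, uniformly on $B$. The summands of these estimates and their gradients are bounded by a power of $\log n$. Hoeffding's inequality on a grid of mesh $1/n$ and the Borel–Cantelli lemma therefore bound the random error by $O(n^{-1/3})$, uniformly on $B$ and almost surely. So all the $Q_l(\mathsf T_jf(z))$ are estimated with uniform error $O(1/\log n)$.

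Compute estimated sign vectors at the first $n$ rational points of $B$, treating as zero any estimate smaller than $(\log n)^{-1/2}$ in absolute value. Almost surely, every nonzero estimated sign is eventually correct. There are finitely many sign vectors at stable points. Each occurs at a rational stable point, so each is eventually found.

Hence the estimated vectors with the most nonzero entries are eventually exactly the sign vectors of stable points. These determine the verdict. □

*Proof of Theorem 1.* Let $\Phi$ be the standard normal distribution function. Put

$$a(x)=\Phi^{-1}\big(P(X\le x)\big),\qquad b(x,y)=\Phi^{-1}\big(C(x,y)\big).$$

The map $(a,b)$ is a smooth change of coordinates, and $a(X),b(X,Y)$ are independent standard normals. Consider the model with hidden variable $V_0$ and equations

$$V_0=N_0,\qquad a(X)=V_0+N_X,\qquad b(X,Y)=V_0-\tfrac12a(X)+N_Y ,$$

where the noises are centered Gaussians with variances $\frac12,\frac12,\frac34$.

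Solved for $X$ and $Y$, these equations are formulas. They are acyclic, and they are linear in the coordinates $(a,b)$. The state is regular, because the noises are Gaussian and the $z$-derivatives of the reduced equations do not involve $h$.

In this state, $a(X)=N_0+N_X$ and $b(X,Y)=\frac12(N_0-N_X)+N_Y$ are independent standard normals. So the joint distribution is the given one. But under $do(X=x)$, the variable $b(x,Y)$ has variance $\frac54$, whereas conditionally on $X=x$ it has variance $1$. □

*Proof of Theorem 2.* If the model is exogenous, there is nothing to prove. Otherwise, discard the hypersurfaces in clause 2 of lemma 4 for all $m$ and all cubes $B$ with rational vertices. There are countably many.

Suppose that a remaining reweighting had closed form somewhere. Its conditional distribution function would agree with a formula of some size $m$ on one such cube $B$. By clause 1 of lemma 4 it would pass $(m,B)$, contradicting clause 2. □

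*Proof of the Corollary.* Discard the exceptional sets of theorem 2 for $Y=V_j$ and $X=(V_1,\dots,V_{j-1})$, for each $j\ge2$. Argue by downward induction from $j=p$.

Suppose that $R_1,\dots,R_j$ do not depend on $v_{j+1},\dots,v_p$. They are then also the response functions of $V_1,\dots,V_j$ when the later variables are treated as hidden. By theorem 2, $R_1,\dots,R_{j-1}$ do not depend on $v_j$ and are jointly independent of $R_j$. This proves clauses 1 and 2.

The observed variables therefore obey the recursive equations $V_j=R_j(V_1,\dots,V_{j-1})$ with independent $R_j$. Setting some variables deletes their equations and leaves the others unchanged, which gives clause 3. □

*Proof of Theorem 3.* Let $M_m$ run the test of lemma 4 on the unit cube, answering "exogenous" when the verdict is that the density passes. The possibility result follows from the three clauses of that lemma.

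The necessity result uses Lin's (2020) patching argument. By theorem 2, at almost all reweightings of a non-exogenous state, $C$ has closed form nowhere. Let $P$ be the distribution at such a reweighting. Every state in $\mathcal S_m$ with distribution $P$ is non-exogenous.

Suppose that a method $M$ fails there. Let $M'$ answer "not exogenous" when the empirical distribution function is uniformly within $n^{-1/4}$ of that of $P$, and follow $M$ otherwise. The probability of the first alternative tends to one under $P$, and to zero under every other distribution. So $M'$ has a strictly larger domain of convergence, and the domain of $M$ is not maximal. □
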